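# Budgets for Stable Shapley-Fair Collaborative Machine Learning with Whole Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much money parties need for collaborative *machine learning* (ML) to be both Shapley-fair and stable. Each party receives a model trained on a set of whole datasets and pays their owners the exact conditional Shapley values. Stability means that no coalition can improve the models of all its members by pooling their data. Existing guarantees of fairness and stability rely on degraded models, lotteries, or divisible data. We show that small budgets can replace all three.

Suppose that each party's value function is monotone and either submodular or supermodular, and that one dataset adds at most one dollar to any model. With $n$ parties, a budget of $1-1/n$ dollars each always admits a stable and affordable allocation. No smaller budget does when value functions may differ across parties. More generally, we characterize the sufficient budget vectors by a maximum spanning tree condition. For arbitrary monotone value functions, we show that $O(\log n/\log\log n)$ dollars each suffice, and that some stable allocation has a root-mean-square payoff below one dollar. These are existence results.

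## 1 Introduction

Organizations that pool their data can train better models than they could alone. They have reason to do so only if the rewards are *fair*, so that each party is compensated for what its data adds to the models of others. The rewards should also be *stable*, so that no group does better by collaborating separately. Without an external buyer, the compensation has to come from the parties themselves. It can take the form of payments [12] or of differences in model quality [16].

Nguyen, Low, and Jaillet [11] combine the two. They derive the *conditional Shapley value* as the unique fair payment from one party to another. When a party cannot meet its bill, they scale down its gain and its payments by a common factor. This leaves open how large the budgets must be for a fair collaboration to hold together. Existing work does not answer this question, for two reasons.

**First**, scaling does not provide stability. In Sec. 5 we give an instance in which the scheme of [11] is unstable unless the common budget is $\Omega(n)$ times the value of the best dataset.

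**Second**, the known fair and stable schemes need a reward that can be tuned continuously. Sim et al. [16] degrade models by adding noise. Bhaskara et al. [3] use lotteries over sets of datasets, so contributions balance only in expectation. They observe that exact balance is too restrictive for deterministic exchanges, and they consider payments for imbalance when maximizing welfare. Akrami et al. [2] prove that an exactly balanced and core-stable exchange exists when datasets are divisible. Akrami and Chaudhury [1] approximate such an exchange efficiently for submodular utilities and prove PPAD-hardness for supermodular ones. A value function on coalitions, however, describes only the models trained on *whole* datasets. If a fractional exchange is rounded independently, standard concentration bounds control a party's imbalance only up to $O(\sqrt{n\log n})$ times the value of a dataset.

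In this work, every model reward is trained on a deterministic set of whole datasets, and every payment is the exact conditional Shapley value for that set. We measure money in units of the largest marginal value of one dataset and call this unit a *dollar*. The unit is borrowed from envy-free division with subsidies [8]. In that different problem, one dollar each suffices for additive valuations [5] and $O(\log n)$ dollars each suffice for monotone ones [17]. Here there is no subsidy, and a model may be worth about $n$ dollars. The main difficulty is that adding one dataset to a model changes the payments to all of its other contributors.

In Sec. 3, we consider monotone value functions that are each submodular or supermodular. We determine exactly which budgets guarantee a stable and affordable allocation: the total budget of every coalition must cover the weight of its maximum spanning tree, where an edge's weight caps what either endpoint's dataset can add to the other's model. In particular, $1-1/n$ dollars each is sufficient. It is also necessary when the parties may have different value functions.

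In Sec. 4, we assume only monotonicity. We show that adding one dataset moves the vector of payments by $O(1)$ dollars in Euclidean norm. We deduce that $O(\log n/\log\log n)$ dollars each suffice, and that the root-mean-square payoff can be kept below one dollar.

In Sec. 5, we compare our allocation with scaling on two instances that can be analyzed by hand.

Our proofs use several earlier ideas. Certifying stability by an ordering of the parties is due to [2], following top trading cycles [15]. The condition that a party either obtains the best model or exhausts its budget comes from [11] and resembles financial clearing [7]. Rounding a solution whose fractional part is a sparse graph goes back at least to [10]. A topological theorem followed by random rounding of a few coordinates is used for non-additive discrepancy in [6, 9]. Our main new step is to include the rounding loss in the fixed-point problem. It then suffices to bound the *total* loss, even though a single party may bear most of it.

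## 2 Background

Let $\mathcal N\triangleq\{1,\dots,n\}$ with $n\ge2$, and write $i$ for $\{i\}$. Party $i$ has a finite budget $b_i\ge0$, and $b(\mathcal A)\triangleq\sum_{i\in\mathcal A}b_i$. For a coalition $\mathcal C\ni i$, let $v_i(\mathcal C)$ be the monetary value to party $i$ of the model trained on the datasets of $\mathcal C$. The setting of [11] is the case in which all $v_i$ equal one function $v$.

For $j\notin\mathcal C$, the marginal contribution of $j$ is $\Delta_i(j|\mathcal C)\triangleq v_i(\mathcal C\cup j)-v_i(\mathcal C)$. Throughout, the value functions are monotone and obey symmetric *caps* $\delta_{ij}=\delta_{ji}$:

$$0\le\Delta_i(j|\mathcal C)\le\delta_{ij}\qquad\text{whenever } i\in\mathcal C,\ j\notin\mathcal C. \tag{1}$$

A dollar is $\delta\triangleq\max_{i\ne j}\delta_{ij}$. The function $v_i$ is *submodular* if $\Delta_i(j|\mathcal C)$ is nonincreasing in $\mathcal C$, *supermodular* if it is nondecreasing, and *additive* if it is both.

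An *allocation* $\mathbf S=(\mathcal S_i)_{i=1}^n$, with $i\in\mathcal S_i\subseteq\mathcal N$, gives party $i$ the model trained on the datasets of $\mathcal S_i$. For $j\in\mathcal S\setminus i$, let $\varphi_{j|i}(\mathcal S)$ be the Shapley value [14] of $j$ in the game $\mathcal C\mapsto v_i(\mathcal C\cup i)-v_i(i)$ on the players $\mathcal S\setminus i$. For $j\notin\mathcal S$, let $\varphi_{j|i}(\mathcal S)\triangleq0$. This is the conditional Shapley value of [11] for the value function $\mathcal C\mapsto v_i(\mathcal C\cap\mathcal S)$. It is therefore the only payoff flow satisfying their four fairness properties for that function.

Party $i$ pays $\varphi_{j|i}(\mathcal S_i)\in[0,\delta_{ij}]$ to each party $j$. Its net payoff is

$$p_i(\mathbf S)\triangleq\sum_{k\ne i}\varphi_{i|k}(\mathcal S_k)-\big(v_i(\mathcal S_i)-v_i(i)\big). \tag{2}$$

We group the payments by the model that causes them. For $\mathcal S\ni k$, define $g^k(\mathcal S)\in\mathbb R^n$ by

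$$g^k_k(\mathcal S)\triangleq v_k(k)-v_k(\mathcal S),\qquad g^k_l(\mathcal S)\triangleq\varphi_{l|k}(\mathcal S)\quad(l\ne k).$$

The coordinates of $g^k(\mathcal S)$ sum to zero, and $\mathbf p(\mathbf S)=\sum_kg^k(\mathcal S_k)$. Hence the payoffs of every allocation sum to zero. They are also individually rational, since $v_i(\mathcal S_i)+p_i(\mathbf S)\ge v_i(i)$.

## 3 Parties with Submodular or Supermodular Values

### 3.1 Desirable Properties

Fairness fixes the payments through (2), so only the allocation remains to be chosen. We ask for the following properties.

**Affordability.** Every party has $p_i(\mathbf S)\ge-b_i$.

**Stability.** There is no nonempty coalition $\mathcal C$ with $v_i(\mathcal S_i\cup\mathcal C)>v_i(\mathcal S_i)$ for all $i\in\mathcal C$.

A deviating coalition may thus keep the data it was allocated, and its own exchange need not be fair. Stability implies *core stability* in the sense of [2, 16]: there is no nonempty $\mathcal C$ with $v_i(\mathcal C)>v_i(\mathcal S_i)$ for all $i\in\mathcal C$.

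Our allocations have a still stronger property. We call $\mathbf S$ *ranked* if every nonempty coalition $\mathcal C$ has a member $i$ with $\mathcal C\subseteq\mathcal S_i$. A ranked allocation is stable. Taking $\mathcal C=\mathcal N$ shows that some party receives the model trained on all the data, which is the weak efficiency of [11, 16].

**Small unspent budget.** Call party $i$ *rationed* if $\mathcal S_i\ne\mathcal N$. The money left with rationed parties,

$$W(\mathbf S)\triangleq\sum_{i:\,\mathcal S_i\ne\mathcal N}\big(b_i+p_i(\mathbf S)\big),$$

should be small. This takes the place of budget efficiency in [11], because a budget cannot in general be spent exactly on whole datasets.

### 3.2 The Exact Budget Threshold

For nonempty $\mathcal A\subseteq\mathcal N$, let $\tau(\mathcal A)$ be the largest weight of a spanning tree on $\mathcal A$, where the edge $\{i,j\}$ has weight $\delta_{ij}$. A singleton has $\tau=0$. Consider the condition

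$$b(\mathcal A)\ge\tau(\mathcal A)\qquad\text{for all nonempty }\mathcal A\subseteq\mathcal N. \tag{3}$$

The two parts of the following theorem are proven in Apps. C and D.

**Theorem 3.1.** *Fix the caps and the budgets.*

*(a) Suppose that (3) holds. Then for all value functions that satisfy (1) and are each submodular or supermodular, there is an affordable ranked allocation $\mathbf S$ with $W(\mathbf S)\le\tau(\mathcal N)$.*

*(b) Suppose that (3) fails. Then there are additive, party-specific value functions satisfying (1) for which no affordable allocation is stable. If all caps are equal, they can be chosen so that no affordable allocation is even core-stable.*

When all caps equal $\delta$, we have $\tau(\mathcal A)=(|\mathcal A|-1)\delta$. Condition (3) then says that $\sum_{i\in\mathcal A}(\delta-b_i)\le\delta$ for all $\mathcal A$, which gives the following.

**Corollary 3.2 (One dollar each).** *Let all caps equal $\delta$. An affordable core-stable allocation exists for all value functions as in Theorem 3.1(a) if and only if*

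$$\sum_{i\in\mathcal N}\max(\delta-b_i,\,0)\le\delta .$$

*In that case it can be chosen ranked, with $W\le(n-1)\delta$. For equal budgets, the threshold is $(1-1/n)\delta$.*

Additive value functions are therefore the worst case. Arbitrary overlap among the datasets, or arbitrary complementarity, requires no additional money.

*Remark* 3.3 (Common value function). Part (a) applies directly to the setting of [11]. There the threshold for equal budgets lies between $\delta/2$ and $(1-1/n)\delta$. For the lower bound, let $v$ be additive, with two datasets worth $\delta$ and $\delta/2$ and the rest worth nothing. With budgets below $\delta/2$, the owners of worthless data can buy neither valuable dataset. Core stability forces one of the two remaining parties to receive the other's dataset. One of the two then pays at least $\delta/2$ net.

*Remark* 3.4 (Money and stability). As in [2, 16], stability compares the values of models. If payments are also counted, then in an affordable ranked allocation every coalition has a member $i$ that would gain at most $b_i$ by leaving and receiving the coalition's data for free. We make no claim about deviations in which the members pay each other.

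### 3.3 Clearing with Pessimistic Payoffs

A *fractional allocation* is a matrix $x\in[0,1]^{n\times n}$ with $x_{kk}=1$. Its row $x_k$ describes the model of party $k$. Let $\mathcal F_k\triangleq\{j:0<x_{kj}<1\}$. A *rounding* of $x$ is an allocation with

$$\{j:x_{kj}=1\}\subseteq\mathcal S_k\subseteq\{j:x_{kj}>0\}\qquad\text{for all }k .$$

To each row we attach a vector $q^k(x_k)$ of payoffs that the parties can count on after rounding. Its coordinates may sum to less than zero, as though each fractional entry destroyed some money. The next lemma, proven in App. A, shows that the budgets have to absorb this loss only along a forest.

**Lemma 3.5.** *Let $w_{ij}=w_{ji}\ge0$. Suppose that, for every nonempty $\mathcal A$, the budget $b(\mathcal A)$ is at least the largest $w$-weight of a spanning tree on $\mathcal A$. For each $k$, let $x_k\mapsto q^k(x_k)\in\mathbb R^n$ be continuous and satisfy*

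- *(Q1) for $l\ne k$, $q^k_l(x_k)\ge0$, with equality if $x_{kl}=0$;*
- *(Q2) $\sum_lq^k_l(x_k)\ge-\sum_{j\in\mathcal F_k}w_{kj}$.*

*Write $q\triangleq\sum_kq^k(x_k)$. Then there is a fractional allocation $x$ such that*

1. *every nonempty coalition $\mathcal C$ has a member $i$ with $x_{ij}=1$ for all $j\in\mathcal C$;*
2. *the pairs $(k,j)$ with $j\in\mathcal F_k$, viewed as undirected edges, are distinct and form a forest;*
3. *$q_i\ge-b_i$ for all $i$, with equality unless $x_{ij}=1$ for all $j$.*

By property 1, every rounding of $x$ is ranked.

*Remark* 3.6. Take $w=0$ and $\mathbf b=\mathbf 0$, and let $q^k$ be the net flows under any continuous sharing rule admitted in [2]. Lemma 3.5 then recovers their existence theorem. It adds that at most $n-1$ ordered pairs need to share a proper fraction of a dataset.

To prove Theorem 3.1(a), we let each party assume the rounding that is worst for itself. Different parties have different worst cases. The next lemma, proven in App. B, shows that their combined loss is nevertheless at most one cap per undecided dataset.

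**Lemma 3.7.** *Let $v_k$ be monotone, with $v_k=f+h$ for a submodular $f$ and a supermodular $h$. Suppose that the marginal contributions of each $j\ne k$ are at most $\alpha_j$ under $f$ and at most $\beta_j$ under $h$, where $\alpha_j+\beta_j\le\delta_{kj}$. Then, for $k\in\mathcal L\subseteq\mathcal U\subseteq\mathcal N$,*

$$\sum_{l\in\mathcal N}\ \min_{\mathcal L\subseteq\mathcal S\subseteq\mathcal U}g^k_l(\mathcal S)\ \ge\ -\sum_{j\in\mathcal U\setminus\mathcal L}\delta_{kj}. \tag{4}$$

The submodular and supermodular cases correspond to $h=0$ and $f=0$.

*Remark* 3.8 (S-shaped learning curves). The proof of Theorem 3.1(a) uses the shape of $v_k$ only through (4), so it covers every value function in Lemma 3.7. For example, let $v_k(\mathcal S)=\psi(\sum_{j\in\mathcal S}a_j)$, where $a_j\ge0$ are dataset sizes. Let $\psi$ be differentiable, nondecreasing, convex up to a point $z$, and concave after $z$. Obtain $h$ by continuing $\psi$ along its tangent at $z$, and put $f=v_k-h$. Then we may take $\alpha_j=0$ and $\beta_j=\psi'(z)a_j$. The theorem thus holds with any symmetric caps $\delta_{kj}\ge\psi'(z)a_j$.

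## 4 Parties with Arbitrary Monotone Values

We now assume only (1). A new dataset may raise the payments to some contributors and lower those to others, so the argument for (4) no longer applies. However, the Euclidean length of this change is bounded independently of $n$, as we prove in App. E.

**Lemma 4.1.** *Under (1), for all $k\in\mathcal S$ and $j\notin\mathcal S$,*

$$\big\|g^k(\mathcal S\cup j)-g^k(\mathcal S)\big\|_2^2\le\Big(2+\frac{\pi^2}{16}\Big)\delta^2\le\frac83\,\delta^2 .$$

Lemma 3.5 leaves at most $n-1$ fractional entries, so rounding them at random creates a total variance of $O(n\delta^2)$. This variance may be concentrated on a few parties. We therefore let each party evaluate its random payoff by an exponential certainty equivalent. The fixed point then gives larger safety margins to the parties that bear more risk. This yields the following theorem, proven in App. F, in which $\ell_n\triangleq\ln(2n)/\ln\ln(2n)$.

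**Theorem 4.2.** *Let the value functions be arbitrary monotone functions satisfying (1).*

*(a) If $b_i\ge2\ell_n\delta$ for all $i$, then there is an affordable ranked allocation $\mathbf S$ with $W(\mathbf S)\le2n\ell_n\delta$.*

*(b) For any budgets $\mathbf b\ge\mathbf 0$, there are a ranked allocation $\mathbf S$ and a vector $\bar{\mathbf p}$ such that $\sum_i\bar p_i=0$, $\bar p_i\ge-b_i$ for all $i$ with equality for every rationed party, and*

$$\sum_{i\in\mathcal N}\big(p_i(\mathbf S)-\bar p_i\big)^2\le\tfrac23(n-1)\delta^2 .$$

For $\mathbf b=\mathbf 0$, the vector $\bar{\mathbf p}$ must be zero.

**Corollary 4.3.** *For all monotone value functions satisfying (1), some ranked allocation has a root-mean-square payoff of at most $\sqrt{2/3}\,\delta$.*

This order is optimal. For even $n$, split the parties into pairs in which each party values only its partner's dataset, one at $\delta$ and the other at $\delta/2$. Every core-stable allocation then has $|p_i|\ge\delta/2$ for all $i$.

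## 5 Examples

Consider a common additive value function with $m$ large datasets worth $1$ each and $M$ small datasets worth $a\le1$ each. Then $\delta=1$, and the best model is worth $V=m+aM$. Let every party have budget $b$.

Under the scheme of [11], a party whose dataset is worth $a_i$ receives a model of value $a_i+\lambda_i(V-a_i)$, where $\lambda_i\in[0,1]$. Its budget constraint is $\lambda_iV\le b+a_i\sum_k\lambda_k$. Let $\lambda$ be the largest factor among the small parties. Then $\lambda V\le b+a(m+M\lambda)$, that is, $\lambda\le a+b/m$. So every small party receives a model worth at most

$$a+(a+b/m)V. \tag{5}$$

**Budget needed for stability.** Let $M=4m$ and $a=1/2$, so that $n=5m$. The small parties can train a model worth $2m$ on their own, while (5) equals $(3m+1)/2+3b$. The scaled rewards are therefore not core-stable for any $b<(n-5)/30$. By Corollary 3.2, a stable and affordable allocation already exists at $b=1$.

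**Model quality at one dollar each.** Let $M=m^2$, $a=1/m$, and $b=1$. By (5), scaling gives each small party a model worth at most $4+1/m$. All models together are then worth at most $7m^2$.

Now take the allocation of Corollary 3.2. For each $s$, apply core stability to the $s$ small parties with the worst models. It shows that the $s$-th worst of these models is worth at least $s/m$. The small parties thus receive more than $m/2$ on average, and the total exceeds $m^3/2$. With the same budgets, the total value of the models is larger by a factor of $\Omega(\sqrt n)$.

## 6 Conclusion

Small budgets make exact conditional Shapley payments compatible with stability when models are trained on whole datasets. For monotone value functions that are submodular or supermodular, and may differ across parties, the sufficient budgets are exactly those that satisfy the spanning tree condition. For arbitrary monotone value functions, $O(\log n/\log\log n)$ dollars each are enough.

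Two questions remain open. We do not know whether a constant number of dollars each suffices for all monotone value functions. We also do not know whether our allocations can be found in polynomial time, as divisible ones can be approximately in the submodular case [1]. Unlike the rewards of [11], our allocations need not be unique.

## A Proof of Lemma 3.5

**Depths.** Give the ordered pairs $(i,j)$ with $i\ne j$ distinct nonnegative integers $e(i,j)$. Let $\theta_{ij}\triangleq n2^{e(i,j)}$ and $G\triangleq1+\max\theta_{ij}$. For a vector of *depths* $t\in[0,nG]^n$, define $x_{ii}(t)=1$ and

$$x_{ij}(t)\triangleq\min\big(1,\ \max(0,\ \theta_{ij}+1-(t_i-t_j))\big).$$

Thus a party loses the data of the parties whose depth is much smaller than its own. We have $x_{ij}=1$ if $t_i\le t_j$, and $x_{ij}=0$ if $t_i-t_j\ge G$. Property 1 holds for every $t$, by choosing a member of $\mathcal C$ of least depth. Moreover, if $t_i=0$, then row $i$ consists of ones.

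**Property 2 holds for every $t$.** The entry $x_{ij}$ is fractional exactly when $t_i-t_j\in(\theta_{ij},\theta_{ij}+1)$. Hence $x_{ij}$ and $x_{ji}$ are never both fractional.

Suppose that the fractional pairs contain an undirected cycle. It has at most $n$ edges, and the depth differences around it sum to zero. So a signed sum of the corresponding thresholds has absolute value less than $n$. But this sum is $n$ times a signed sum of distinct powers of two, which is a nonzero integer. This is a contradiction.

**Detached coalitions.** Call a nonempty $\mathcal A$ *detached* at $t$ if $t_k-t_j\ge G$ for all $k\in\mathcal A$ and $j\notin\mathcal A$. The coalition $\mathcal N$ is always detached.

Let $\mathcal A$ be detached. By (Q1), each row $k\notin\mathcal A$ has $\sum_{l\in\mathcal A}q^k_l\ge0$. Each row $k\in\mathcal A$ has $x_{kl}=0$, and hence $q^k_l=0$, for all $l\notin\mathcal A$. Therefore

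$$\sum_{l\in\mathcal A}q_l\ \ge\ \sum_{k\in\mathcal A}\sum_{l\in\mathcal N}q^k_l\ \ge\ -\sum_{k\in\mathcal A}\sum_{j\in\mathcal F_k}w_{kj}\ \ge\ -b(\mathcal A). \tag{6}$$

The second inequality is (Q2). The third holds because the pairs in the sum form a forest inside $\mathcal A$, which extends to a spanning tree of no smaller weight.

**The fixed point.** Fix $\epsilon>0$ and let $z_i(t)\triangleq q_i(x(t))+b_i+\epsilon$. By Brouwer's theorem, the continuous map

$$t\mapsto\Big(\min\big(nG,\ \max(0,\ t_i-z_i(t))\big)\Big)_{i=1}^n$$

has a fixed point $t\in[0,nG]^n$. At this point, $t_i>0$ implies $z_i\le0$, and $t_i<nG$ implies $z_i\ge0$.

By (6), every detached coalition contains a party with $z_i>0$, and that party has depth $0$. Applied to $\mathcal N$, this gives $\min_it_i=0$. If two consecutive sorted depths differed by at least $G$, the parties on the deeper side of the gap would form a detached coalition with no party of depth $0$. Hence $\max_it_i<nG$. It follows that $z_i\ge0$ and $t_iz_i=0$ for all $i$.

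Let $\epsilon\to0$ along a sequence for which the fixed points converge. By continuity, the limit $t$ satisfies $q_i+b_i\ge0$ and $t_i(q_i+b_i)=0$ for all $i$. A party whose row is not all ones has $t_i>0$, so property 3 holds for $x(t)$. $\square$

## B Proof of Lemma 3.7

We first record how the payments change when a dataset is added. Generate a random order of $\mathcal S\setminus k$ by independent uniform arrival times, and condition on the arrival time $r$ of party $l$. This gives Owen's formula [13]:

$$\varphi_{l|k}(\mathcal S)=\int_0^1\mathbb E\big[\Delta_k(l\,|\,\mathcal R_r\setminus l)\big]\,dr .$$

Here $\mathcal R_r$ contains $k$, and it contains each member of $\mathcal S\setminus k$ independently with probability $r$. A new party $j\notin\mathcal S$ arrives before time $r$ with probability $r$. Hence, for $l\in\mathcal S\setminus k$,

$$\varphi_{l|k}(\mathcal S\cup j)-\varphi_{l|k}(\mathcal S)=\int_0^1r\,d_l(r)\,dr, \tag{7}$$

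where

$$d_l(r)\triangleq\mathbb E\big[\Delta_k(l\,|\,(\mathcal R_r\setminus l)\cup j)-\Delta_k(l\,|\,\mathcal R_r\setminus l)\big].$$

These identities do not require monotonicity.

Let $\varphi^f$ and $\varphi^h$ be the conditional Shapley values for $f$ and $h$, so that $\varphi=\varphi^f+\varphi^h$. By (7), on sets that contain $k$ and $l$, the value $\varphi^f_{l|k}$ is nonincreasing and $\varphi^h_{l|k}$ is nondecreasing. For $\mathcal L\subseteq\mathcal S\subseteq\mathcal U$, we therefore have

- $g^k_l(\mathcal S)\ge\varphi^f_{l|k}(\mathcal U)+\varphi^h_{l|k}(\mathcal L)$ for $l\in\mathcal L\setminus k$;
- $g^k_l(\mathcal S)\ge0$ for $l\notin\mathcal L$;
- $g^k_k(\mathcal S)\ge v_k(k)-v_k(\mathcal U)$.

The last two bounds use the monotonicity of $v_k$. By the efficiency of the Shapley value,

$$\sum_{l\in\mathcal L\setminus k}\varphi^f_{l|k}(\mathcal U)=f(\mathcal U)-f(k)-\sum_{j\in\mathcal U\setminus\mathcal L}\varphi^f_{j|k}(\mathcal U),\qquad\sum_{l\in\mathcal L\setminus k}\varphi^h_{l|k}(\mathcal L)=h(\mathcal L)-h(k).$$

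Adding the bounds and using $v_k=f+h$, the left side of (4) is at least

$$-\sum_{j\in\mathcal U\setminus\mathcal L}\varphi^f_{j|k}(\mathcal U)-\big(h(\mathcal U)-h(\mathcal L)\big).$$

Each $\varphi^f_{j|k}(\mathcal U)$ is an average of marginal contributions of $j$ under $f$, so it is at most $\alpha_j$. By telescoping, $h(\mathcal U)-h(\mathcal L)\le\sum_{j\in\mathcal U\setminus\mathcal L}\beta_j$. Since $\alpha_j+\beta_j\le\delta_{kj}$, inequality (4) follows. $\square$

## C Proof of Theorem 3.1(a)

For a row $x_k$ and $s\in(0,1/2)$, let

$$\mathcal L_s\triangleq\{j:x_{kj}\ge1-s\},\qquad\mathcal S_k\triangleq\{j:x_{kj}\ge1/2\},\qquad\mathcal U_s\triangleq\{j:x_{kj}>s\}.$$

Then $k\in\mathcal L_s\subseteq\mathcal S_k\subseteq\mathcal U_s$ and $\mathcal U_s\setminus\mathcal L_s\subseteq\mathcal F_k$. Define

$$q^k_l(x_k)\triangleq2\int_0^{1/2}\ \min_{\mathcal L_s\subseteq\mathcal S\subseteq\mathcal U_s}g^k_l(\mathcal S)\ ds .$$

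We check the hypotheses of Lemma 3.5 with $w_{ij}=\delta_{ij}$.

- *Continuity.* Let a sequence of rows converge to $x_k$. For every $s$ other than the finitely many numbers $x_{kj}$ and $1-x_{kj}$, the sets $\mathcal L_s$ and $\mathcal U_s$ eventually agree with those of $x_k$. Bounded convergence then applies.
- *(Q1).* We have $g^k_l\ge0$ for $l\ne k$. If $x_{kl}=0$, then $l\notin\mathcal U_s$ and the integrand is zero.
- *(Q2).* This is Lemma 3.7, integrated over $s$.
- *Budgets.* The required condition is (3).

Let $x$ be given by Lemma 3.5, and let $\mathbf S=(\mathcal S_k)_{k=1}^n$ be the rounding defined above. It is ranked by property 1. The set $\mathcal S_k$ is a candidate in every minimum, so $g^k(\mathcal S_k)\ge q^k(x_k)$ in each coordinate. Thus $p_i(\mathbf S)\ge q_i\ge-b_i$ for all $i$, and $\mathbf S$ is affordable.

The row of a rationed party is not all ones, so such a party has $q_i=-b_i$. Using $p_i\ge q_i$, $\sum_ip_i=0$, (Q2), and property 2 in turn, we get

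$$W(\mathbf S)\le\sum_{i\in\mathcal N}(p_i-q_i)=-\sum_{i\in\mathcal N}q_i\le\sum_k\sum_{j\in\mathcal F_k}\delta_{kj}\le\tau(\mathcal N).\qquad\square$$

## D Proof of Theorem 3.1(b)

Let $\mathcal A$ be an inclusion-minimal coalition that violates (3). Since budgets are nonnegative, $|\mathcal A|\ge2$. Let $T$ be a maximum spanning tree on $\mathcal A$. Choose numbers $b'_i>b_i$ for $i\in\mathcal A$ with $b'(\mathcal A)=\tau(\mathcal A)$.

**Splitting the edge weights.** Deleting an edge $\{i,j\}$ from $T$ leaves two subtrees. Let $\mathcal A_{ij}$ be the vertex set of the one containing $i$, and let $\omega_{ij}$ be its weight. Put $c_{ij}\triangleq b'(\mathcal A_{ij})-\omega_{ij}$.

By minimality, $b(\mathcal A_{ij})\ge\tau(\mathcal A_{ij})\ge\omega_{ij}$, so $c_{ij}>0$. We also have

$$c_{ij}+c_{ji}=\tau(\mathcal A)-\omega_{ij}-\omega_{ji}=\delta_{ij}.$$

Summing over the neighbors $j$ of $i$ in $T$ gives

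$$\sum_jc_{ij}=\sum_j\big(\delta_{ij}+\omega_{ji}-b'(\mathcal A_{ji})\big)=\tau(\mathcal A)-b'(\mathcal A\setminus i)=b'_i>b_i. \tag{8}$$

**The instance.** For each edge of $T$, name its endpoints $i$ and $j$ in either order. Let the dataset of $j$ be worth $\delta_{ij}$ to $i$, and let the dataset of $i$ be worth $c_{ji}$ to $j$. All other values are zero, and all value functions are additive. Then (1) holds, and each party pays for every dataset it receives exactly what that dataset is worth to it.

In a stable allocation, at least one endpoint of each edge receives the other's dataset, because otherwise the pair would deviate. There are three cases:

- If only $j$ receives, then $j$ pays $c_{ji}$ to $i$.
- If both receive, then $i$ pays $\delta_{ij}-c_{ji}=c_{ij}$ net to $j$.
- If only $i$ receives, then $i$ pays $\delta_{ij}\ge c_{ij}$ to $j$.

So each edge has one net payer $k$, which pays at least $c_{kl}$ to the other endpoint $l$. The tree has fewer edges than vertices, so some party in $\mathcal A$ is the payee on no edge. That party is the payer on all of its edges, and by (8) it exceeds its budget.

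**Equal caps.** Every spanning tree is now a maximum one, so let $T$ be a star with center $j$. On every edge, let the leaf play the role of $i$.

A leaf $i$ that receives the center's dataset pays at least $c_{ij}=b'_i>b_i$ net. Hence no leaf receives it in an affordable allocation. The center then has no revenue, and by (8) it cannot afford the datasets of all the leaves. Every member of $\mathcal A$ therefore strictly prefers the model trained on $\mathcal A$, so the allocation is not core-stable. $\square$

## E Proof of Lemma 4.1

Coordinate $k$ changes by $\Delta_k(j|\mathcal S)\le\delta$ in absolute value. Coordinate $j$ changes by $\varphi_{j|k}(\mathcal S\cup j)\le\delta$. The coordinates outside $\mathcal S\cup j$ do not change. For $l\in\mathcal S\setminus k$, the change is given by (7).

Let $H(\mathcal R)\triangleq\Delta_k(j|\mathcal R)\in[0,\delta]$. The second difference that defines $d_l(r)$ is symmetric in $j$ and $l$, so

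$$d_l(r)=\mathbb E\big[H(\mathcal R_r\cup l)-H(\mathcal R_r\setminus l)\big].$$

For $0<r<1$, the variables $\chi_l\triangleq(\mathbb 1_{l\in\mathcal R_r}-r)/\sqrt{r(1-r)}$, for $l\in\mathcal S\setminus k$, are centered and orthonormal. They satisfy $\mathbb E[H(\mathcal R_r)\chi_l]=\sqrt{r(1-r)}\,d_l(r)$. Bessel's inequality gives

$$r(1-r)\sum_{l\in\mathcal S\setminus k}d_l(r)^2\le\operatorname{Var}H(\mathcal R_r)\le\frac{\delta^2}{4}.$$

By the triangle inequality, the vector of changes in (7) has Euclidean norm at most

$$\int_0^1r\,\|d(r)\|_2\,dr\le\frac\delta2\int_0^1\sqrt{\frac r{1-r}}\,dr=\frac{\pi\delta}4 .$$

Adding the squares of the three contributions proves the lemma. $\square$

## F Proof of Theorem 4.2

If $\delta=0$, then all payments vanish, and we take $\mathcal S_i=\mathcal N$ for all $i$ and $\bar{\mathbf p}=\mathbf 0$. Otherwise, rescale so that $\delta=1$.

We use three standard inequalities [4]. Let a random set $\mathcal S$ contain each $j$ independently with probability $y_j$. Let $m$ be the number of $j$ with $0<y_j<1$, let $F$ be a real set function, and let $\eta>0$.

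- **Efron–Stein.** $\operatorname{Var}F(\mathcal S)\le\sum_jy_j(1-y_j)\,\mathbb E\big[(F(\mathcal S\cup j)-F(\mathcal S\setminus j))^2\big]$.
- **Bounded differences.** If adding one element changes $F$ by at most $1$, then $\ln\mathbb E\,e^{\eta(\mathbb EF-F)}\le\eta^2m/8$.
- **Bennett.** If a random variable $Y\le1$ has mean zero, then $\ln\mathbb E\,e^{\eta Y}\le(e^\eta-1-\eta)\operatorname{Var}Y$.

Given a fractional allocation $x$, put each $j$ in $\mathcal S_k$ with probability $x_{kj}$, independently over all pairs $(k,j)$. Every outcome of positive probability is a rounding of $x$. Apply the Efron–Stein inequality to each coordinate of $g^k$ and sum. With Lemma 4.1, this gives

$$\sum_l\operatorname{Var}g^k_l(\mathcal S_k)\le\frac14\cdot\frac83\,|\mathcal F_k|=\frac23\,|\mathcal F_k| . \tag{9}$$

**Part (a).** Let $\eta\triangleq\ln\ln(2n)$, which is positive since $n\ge2$. Then $\ell_n=e^\eta/\eta$ and $e^{-\eta\ell_n}=1/(2n)$. Define

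$$q^k_l(x_k)\triangleq-\frac1\eta\ln\mathbb E\,e^{-\eta g^k_l(\mathcal S_k)}=\mathbb E\,g^k_l-\frac1\eta\ln\mathbb E\,e^{\eta(\mathbb Eg^k_l-g^k_l)} .$$

This function is continuous in $x_k$. It satisfies (Q1), because for $l\ne k$ the variable $g^k_l(\mathcal S_k)$ is nonnegative, and it vanishes when $x_{kl}=0$.

For $l\ne k$ we have $g^k_l\in[0,1]$, so Bennett's inequality applies to $\mathbb Eg^k_l-g^k_l$. For $l=k$, the bounded differences inequality applies by (1). Using $\sum_l\mathbb Eg^k_l=0$, inequality (9), and $\eta^2/8\le e^\eta/4$, we obtain

$$\sum_lq^k_l\ \ge\ -\frac1\eta\Big(\frac23e^\eta+\frac14e^\eta\Big)|\mathcal F_k|\ \ge\ -\ell_n|\mathcal F_k| .$$

So (Q2) holds with $w_{ij}=\ell_n$.

The reduced budgets $b_i-\ell_n$ are each at least $\ell_n$, so they satisfy the tree condition for these weights. Lemma 3.5, applied to the reduced budgets, gives an $x$ with $q_i\ge\ell_n-b_i$ for all $i$, with equality unless row $i$ is all ones.

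The rows are rounded independently, so $\mathbb E\,e^{-\eta p_i}=e^{-\eta q_i}$. By Markov's inequality,

$$\Pr[p_i<q_i-\ell_n]\le e^{-\eta\ell_n}=\frac1{2n}.$$

By the union bound, some rounding $\mathbf S$ has $p_i\ge q_i-\ell_n\ge-b_i$ for all $i$. It is affordable, and it is ranked by property 1.

For a rationed party, $b_i+p_i=p_i-q_i+\ell_n$. The right side is nonnegative for every party. By (Q2) and property 2, $-\sum_iq_i\le(n-1)\ell_n$. Therefore

$$W(\mathbf S)\le\sum_{i\in\mathcal N}(p_i-q_i+\ell_n)=n\ell_n-\sum_iq_i\le2n\ell_n .$$

**Part (b).** Let $q^k(x_k)\triangleq\mathbb E\,g^k(\mathcal S_k)$. It is continuous and satisfies (Q1). Its coordinates sum to zero, so (Q2) holds with $w=0$, and Lemma 3.5 applies to any $\mathbf b\ge\mathbf 0$.

For the resulting $x$, let $\bar{\mathbf p}\triangleq q=\mathbb E\,\mathbf p(\mathbf S)$. This vector sums to zero. By property 3, it satisfies $\bar p_i\ge-b_i$, with equality for every party that is rationed in some rounding of $x$. By the independence of the rows, inequality (9), and property 2,

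$$\mathbb E\,\|\mathbf p(\mathbf S)-\bar{\mathbf p}\|_2^2=\sum_k\sum_l\operatorname{Var}g^k_l(\mathcal S_k)\le\frac23\sum_k|\mathcal F_k|\le\frac23(n-1).$$

Some rounding has a squared error no larger than this expectation, and every rounding is ranked. $\square$
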